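# Simplifying choice assessments: The simplest conjunctive generator can be irrational and is hard to find

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the conjunctive generator of a choice assessment can be simplified without changing its natural extension, a question raised by Decadt, Erreygers and De Bock. We call a generator simplest if no equivalent one has fewer option sets. For any fixed number of at least four states, we construct rational assessments none of whose simplest generators is rational, or even expressible in radicals. For these state spaces, we also prove that the minimisation problem is complete for $\exists\mathbb R^{\mathrm{NP}}$, a class that includes both $\exists\mathbb R$ and $\Sigma_2^p$. With three states, irrational payoffs can still be necessary and the problem is $\exists\mathbb R$-hard. With two states, no new options are needed.

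## 1. Introduction

A decision-maker who rejects an option tells us that she prefers some other available option, but not which one. Coherent choice functions [2] make it possible to reason with such information. Its most conservative consequences form the natural extension, for which algorithms have been developed in [1, 3] and, under E-admissibility, in [4].

Decadt, Erreygers and De Bock [1] store the rejections in a *conjunctive generator*: a family of option sets, each known to contain a desirable option. The running time of their basic algorithm can be exponential in the number of these sets, so they first simplify the generator, using linear programming. In their conclusion, they ask whether a simplest generator can be obtained for every assessment, and whether their methods already produce one.

We show that a simplest conjunctive generator is in general out of reach of such methods. With four states, as in the experiments of [1], its payoffs can be forced to generate a field that contains a root of a prescribed integer polynomial, provided this polynomial has a real root. We also determine the exact complexity of the minimisation problem for every fixed number of at least four states. These are worst-case results about exact minimisation, with no bound on the size of the option sets.

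We know of no earlier lower bounds for this problem, but it has two kinds of relatives. Minimising Boolean formulas is $\Sigma_2^p$-complete, as Umans [5] proved for disjunctive normal forms and Jaakkola [6] for general formulas. Irrational optima and $\exists\mathbb R$-hardness occur for art galleries [7], convex covers of polygons [8] and nonnegative matrix factorisations [9, 10]. Our problem combines the two difficulties. Encoding equations by collinearities goes back to von Staudt and Mnëv [11], and we borrow from [7, 12] the ideas of squaring by means of inversions and of scaling all variables into a tiny range. Our main work is to force an arbitrary short generator to respect these collinearities, and to couple them to a universal Boolean condition.

Section 2 recalls the framework and Section 3 states the main results. In Section 4, we translate the problem into one about convex sets in the plane. Section 5 encodes equations geometrically, and Section 6 turns this encoding into a generator. Section 7 treats three and two states, and Section 8 concludes. The complexity upper bound is proved in Appendix A.

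## 2. Assessments and their generators

We use the framework of [1], with a finite number $d$ of states. An *option* is a vector in $\mathbb R^d$, whose entries are its *payoffs*. It is *positive* if it is non-zero and has no negative payoff. A set of desirable options $D$ is *coherent* if it contains all positive options, does not contain $0$, and is closed under addition and positive scaling.

For a set of options $G$, let $\mathcal N(G)$ consist of the positive linear combinations of positive options and options in $G$. We call $G$ *consistent* if $0\notin\mathcal N(G)$. In that case, $\mathcal N(G)$ is the smallest coherent set that includes $G$.

A *conjunctive generator*, or simply a *generator*, is a finite family $\mathcal H$ of finite option sets. A coherent set is *compatible* with $\mathcal H$ if it meets every $H\in\mathcal H$, and $\mathcal H$ is *consistent* if it has a compatible set. A *selection* from $\mathcal H$ is obtained by picking one option from each member. The compatible sets are thus the coherent sets that include $\mathcal N(G)$ for some selection $G$.

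An *assessment* is a finite set of pairs $(V,W)$ of disjoint finite option sets, each stating that the options in $W$ are rejected from $V\cup W$. Its generator consists of the sets $V-w$ with $w\in W$. If it is consistent, its *natural extension* rejects $u$ from $A$ precisely when every compatible set meets $A-u$.

Two generators are *equivalent* if they have the same compatible sets. For consistent assessments, this amounts to having the same natural extension, because all compatible sets meet $H$ if and only if $0$ is rejected from $H\cup\{0\}$.

**Running Example 2.1.** Let $z=(0,1,1,-2)$, $a_1=(0,2,1,-3)$, $a_2=(0,3,1,-4)$, $s_1=(-1,0,1,0)$ and $s_2=(1,0,1,-2)$, and consider
$$\mathcal H=\{\{z,a_1,s_1\},\{z,a_1,s_2\},\{z,a_2,s_1\},\{z,a_2,s_2\}\}.$$
A coherent set is compatible if and only if it contains $z$, both $a_1$ and $a_2$, or both $s_1$ and $s_2$. Let $m=(s_1+s_2)/2$. Since $z=(a_1+m)/2$, the same description applies to the shorter generator
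$$\{\{z,a_1,s_1\},\{z,a_1,s_2\},\{z,a_2,m\}\}.\qquad\lozenge$$

## 3. Simplest generators

The authors of [1] also use *disjunctive* generators $\mathcal G$, which describe the coherent sets that include some $G\in\mathcal G$. For these, their question has an easy positive answer. The minimal sets so described are the minimal ones among the $\mathcal N(G)$ with $G\in\mathcal G$ consistent. Every equivalent disjunctive generator needs a member for each of them, and the simplifications in [1, Section 6] retain exactly one. We therefore concentrate on the conjunctive case.

**Definition 3.1.** A *simplest generator* for $\mathcal H$ is an equivalent generator with as few option sets as possible.

A consistent generator $\mathcal H$ is equivalent to that of the assessment $\{(H\setminus\{0\},\{0\}):H\in\mathcal H\}$. So a simplest generator expresses a natural extension with as few rejections as possible.

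**Theorem 3.2.** *Let $d\ge4$, and let $f$ be a non-constant integer polynomial with a real root. There is a consistent generator $\mathcal H$ on $d$ states, with rational payoffs, such that the following holds for every subfield $\mathbb K$ of $\mathbb R$: some simplest generator for $\mathcal H$ has all its payoffs in $\mathbb K$ if and only if $f$ has a root in $\mathbb K$.*

On rational input, arithmetic operations and basic solutions of linear programs yield only rational numbers. No method that builds its output from these can therefore always return a simplest generator, whatever its running time. Taking $f(t)=t^5-t-1$ shows that extracting radicals does not suffice either.

Our second result needs a complexity class. Recall that $\exists\mathbb R$ consists of the languages that reduce to the real solvability of a system of quadratic equations with integer coefficients [13]. All reductions here are polynomial-time many-one reductions. We say that a language $\mathcal L$ belongs to $\exists\mathbb R^{\mathrm{NP}}$ if there are $\mathcal L_1\in\exists\mathbb R$, $\mathcal L_2\in\mathrm{coNP}$ and a polynomial $b$ such that
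$$u\in\mathcal L\iff(\exists w\in\{0,1\}^{b(|u|)})\ (u,w)\in\mathcal L_1\cap\mathcal L_2.\tag{1}$$
This class includes both $\exists\mathbb R$ and $\Sigma_2^p$. The notation reflects that $w$ can record the exchange between a real-number verifier and a satisfiability oracle.

**Theorem 3.3.** *Fix $d\ge4$. Deciding whether a given rational generator on $d$ states is equivalent to a real generator with at most a given number of option sets is $\exists\mathbb R^{\mathrm{NP}}$-complete. Hardness already holds for consistent generators.*

The lower bounds also apply if we count options, or the selections over which the algorithms of [1] iterate.

**Proposition 3.4.** *Fix $d\ge4$, and measure the size of a generator by $\sum_H|H|$ or by $\prod_H|H|$. Then the problem in Theorem 3.3 remains $\exists\mathbb R^{\mathrm{NP}}$-hard. Moreover, $\mathcal H$ in Theorem 3.2 can be chosen such that the payoffs of every equivalent generator of minimum size generate a field that contains a root of $f$.*

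## 4. From options to points in the plane

A *planar family* $\mathcal F$ is a finite family of finite subsets of $\mathbb R^2$. A convex set, not necessarily closed, is *good* for $\mathcal F$ if it meets every member, and *bad* otherwise. Two planar families are *equivalent* if they have the same good sets.

For $d\ge4$, we embed the plane in the option space by
$$\iota(x_1,x_2)=(x_1,x_2,1,-1-x_1-x_2,0,\dots,0).$$
Conversely, we define the *trace* of a generator $\mathcal H$ as follows. Discard every $H\in\mathcal H$ that contains an option whose payoffs have a positive sum. Replace every other $H$ by $\{x:\lambda\iota(x)\in H\text{ for some }\lambda>0\}$. This increases neither the number of sets nor their sizes, and the resulting coordinates are ratios of payoffs.

**Lemma 4.1.** *Let $\mathcal F$ be a planar family of non-empty sets. Then the generator $\iota(\mathcal F)$ is consistent. If $\mathcal F'$ is equivalent to $\mathcal F$, then $\iota(\mathcal F')$ is equivalent to $\iota(\mathcal F)$. If $\mathcal H$ is equivalent to $\iota(\mathcal F)$, then its trace is equivalent to $\mathcal F$.*

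*Proof.* The second claim holds because $\iota^{-1}(D)$ is convex for every coherent $D$.

For a convex $C\subseteq\mathbb R^2$, let $D_C$ consist of the options with positive sum and the positive multiples of options in $\iota(C)$. This set is coherent. Since every $\iota(x)$ has sum zero, $D_C$ is compatible with a generator if and only if $C$ is good for its trace. The trace of $\iota(\mathcal F)$ is $\mathcal F$, so the third claim follows. The first follows by taking $C=\mathbb R^2$. ∎

**Running Example 4.2.** In the plane, $z,a_1,a_2$ become $(0,1),(0,2),(0,3)$, and $s_1,s_2$ become $(-1,0),(1,0)$. Each of the four segments $[a_i,s_j]$ is bad, so every equivalent family has a member that misses it. This member meets the good segments $[a_1,a_2]$ and $[s_1,s_2]$. If it uses only the five given points, it must therefore contain $a_{3-i}$ and $s_{3-j}$. Hence four sets are needed unless we introduce a new option, such as $m$. $\lozenge$

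In this example, $m$ must lie on the line through $a_1$ and $z$. We will impose many such conditions between pairs of new points.

## 5. Encoding equations in the plane

Throughout Sections 5 and 6, we consider two inputs:

- a system $\mathcal E$ of integer polynomial equations in $\xi_1,\dots,\xi_n$, with exponents written in unary, that includes $\xi_j^2=\xi_j$ for $j=1,\dots,b$, where $b\ge1$;
- a Boolean formula $\varphi(w,y)$ in conjunctive normal form, with $w=(w_1,\dots,w_b)$.

A real solution $\xi$ of $\mathcal E$ is *accepted* if $\varphi(w,\cdot)$ is unsatisfiable for $w=(\xi_1,\dots,\xi_b)$.

Constants hidden in $O(\cdot)$ may depend on the inputs, but always have polynomial bit size. The same goes for the thresholds implicit in "sufficiently small".

### 5.1. Four kinds of equations

A *basic system* with parameter $\varepsilon$ consists of equations of the forms
$$x=0,\qquad x=\varepsilon,\qquad x+x''=2x',\qquad x'(1+x)=-4x.$$

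**Lemma 5.1.** *In polynomial time, we can construct a basic system whose variables include $x_1,\dots,x_n$ such that, for every sufficiently small rational $\varepsilon>0$:*

1. *in every real solution, $(x_1,\dots,x_n)/\varepsilon$ solves $\mathcal E$;*
2. *for every solution $\xi\in[-1,1]^n$ of $\mathcal E$, the values $x_i=\varepsilon\xi_i$ extend to a solution whose entries are $O(\varepsilon)$ and lie in $\mathbb Q(\xi)$.*

*Proof.* Introduce unknowns for the monomials, for the binary expansions of the coefficients and for partial sums. This leaves equations of the forms $\xi=0$, $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=\xi''$. On $[-1,1]^n$, the new unknowns are $O(1)$.

Scale all unknowns by $\varepsilon$. A product equation becomes $xx'=\varepsilon x''$, or equivalently,
$$(x+x')^2+\varepsilon^2+(x'')^2=x^2+(x')^2+(\varepsilon+x'')^2.$$
So it suffices to express sums and squares. The sum $x+x'=x''$ is expressed by $x+x'=2m$ and $x''+0=2m$, with $m$ a new variable. Sums also give negation and fixed integer multiples.

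For squares, let $\rho(x)=-4x/(1+x)$. The fourth kind of equation says that $x\ne-1$ and $x'=\rho(x)$. For $x\neq\pm1$,
$$\rho(x)+\rho(-x)=\frac{8x^2}{1-x^2}\qquad\text{and}\qquad\rho\Big(\frac{x^2}{1-x^2}\Big)=-4x^2.$$
These identities express $x^2$, and all intermediate values are $O(\varepsilon)$ if $x$ is. ∎

### 5.2. Nodes and links

We now draw this basic system. A *node* has a rational *home* in the plane and is either *mobile* or *pinned*. A *placement* assigns a position to every mobile node. Pinned nodes stay at home unless stated otherwise.

A *link* consists of two nodes, its *ends*, and a fixed rational *pivot* strictly between their homes. It is *satisfied* if the pivot lies on the segment between the positions of its ends. To *confine* a mobile node with home $P$ in direction $r$, we link it to a new pinned node at $P+r$, with pivot $P+r/2$. For positions near $P$, this link is satisfied exactly on the line $P+\mathbb Rr$.

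A *port* is a node with home $(X,0)$ that represents a variable. Its *value* at position $(X+x,0)$ is $x$. Unless stated otherwise, it is mobile and confined in direction $(1,0)$.

Suppose that there are $q$ equations. Assign them the abscissas $X=10,20,\dots,10q$, and draw them as follows.

- For $x=0$ or $x=\varepsilon$, use a port with home $(X,0)$, pinned at the required value.
- For $x+x''=2x'$, use ports for $x,x',x''$ at abscissas $X-2,X,X+2$. Link them to a mobile node with home $(X,2)$, using the pivots $(X-1,1)$, $(X,1)$ and $(X+1,1)$.
- For $x'(1+x)=-4x$, use ports for $x,x'$ at abscissas $X-3,X+3$. Link them to a mobile node with home $(X,3)$, confined in direction $(0,1)$, using the pivots $(X-2,1)$ and $(X+1,2)$.

For $j=1,\dots,b$, add a port for $x_j$ at abscissa $X=10(q+j)$. Link it, with pivot $(X,1)$, to a mobile node with home $(X,X^2)$, which we call the $j$-th *switch*. Confine the switch in direction $(1,2X)$, that is, to the tangent of the parabola $\Gamma=\{(t,t^2):t\in\mathbb R\}$. The port values $0$ and $\varepsilon$ correspond to switch positions that we denote by $Q_j^0$ and $Q_j^1$. Here $Q_j^0$ is the home of the switch, and $Q_j^1$ lies to its left, at distance $O(\varepsilon)$.

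Finally, let $L=10(q+b+1)$. Give the $i$-th variable a mobile *hub* with home $(iL,-2)$, confined in direction $(1,0)$. Link the hub to every port of that variable, with the midpoint of the two homes as pivot. These pivots are distinct, because all ports have abscissas in $(0,L)$.

**Lemma 5.2.** *If a placement within distance $1/2$ of the homes satisfies all links, then the port values determine a solution of the basic system. Conversely, for sufficiently small $\varepsilon$, every solution with entries $O(\varepsilon)$ arises from such a placement that is within $O(\varepsilon)$ of the homes and whose coordinates are rational functions of these entries.*

*Proof.* If a hub is displaced by $(-x,0)$, its links give all its ports the value $x$.

If the node for $x+x''=2x'$ is at $(X+u,1+v)$, its three ports have the values $c(1/v-1)-u/v$ for $c=-1,0,1$. These satisfy the equation, and they determine $u$ and $v$ by $1/v=1+(x''-x)/2$ and $u=-vx'$.

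If the node for $x'(1+x)=-4x$ is at $(X,3+s)$, then $x=s/(2+s)$ and $x'=-2s/(1+s)$. These satisfy the equation, and $s=2x/(1-x)$.

A switch lies where its tangent meets the line through its port and $(X,1)$, which imposes no condition on a small port value. ∎

### 5.3. Marked points

We place the literals of $\varphi$ on $\Gamma$. If the $j$-th switch has abscissa $X$, then $\neg w_j$ and $w_j$ get the abscissas $X-2$ and $X+2$. The literals $y_i$ and $\neg y_i$ get the abscissas $L+2i$ and $L+2i+1$. Further to the right on $\Gamma$, we choose a rational point $o$ that is not on the line of any link. Let $\Pi$ be the convex hull of $o$, the literals and the homes of the switches.

We *mark* the homes, the pivots, the vertices of $\Pi$ and the midpoints of its edges. The coordinates above give the following properties.

- **(M1)** Every link has a mobile end, and two links with a common end are not parallel.
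- **(M2)** The segment between the homes of a link's ends contains no marked points other than these homes and the link's pivot.
- **(M3)** All pivots and homes lie outside $\Pi$, except for the homes of the switches.

We mark one more rational point $g$, chosen as follows.

- **(M4)** The point $g$ is lower than all other marked points, lies strictly below the tangents at the switches, and is on no line through two other marked points.

In the interior of every non-degenerate triangle of marked points that is not included in $\Pi$, we choose a rational *blocker*. We take it outside $\Pi$ and on no line through two marked points. Each of these choices avoids polynomially many lines, so all of them can be made in polynomial time.

## 6. From links to a generator

The following result is the core of the paper.

**Proposition 6.1.** *From $\mathcal E$ and $\varphi$, we can construct in polynomial time a number $\ell$ and a rational planar family $\mathcal F$ of non-empty sets with the following properties, for every subfield $\mathbb K$ of $\mathbb R$.*

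1. *Every family equivalent to $\mathcal F$ has at least $\ell$ members.*
2. *If one has exactly $\ell$ members and coordinates in $\mathbb K$, then there is an accepted solution in $\mathbb K^n$.*
3. *If there is an accepted solution in $(\mathbb K\cap[-1,1])^n$, then there is an equivalent family with $\ell$ members and coordinates in $\mathbb K$.*

We first construct the family, and then prove the two directions.

### 6.1. Constructing the family

Let $\eta>0$ be a sufficiently small rational number, let $\varepsilon=\eta^4$ and let $e=(1,0)$. All non-zero distances and angles determined by marked points and blockers are at least $2^{-N}$, with $N$ polynomial in the input size. So we can take $\eta$ of polynomial bit size. For a mobile node $j$, we write $P_j$ for its home and let $u_j=P_j-g$.

We use one *colour* for each node, one for each clause of $\varphi$, and three further colours $*$, $+$ and $-$. Let $\ell$ be the number of colours. Put $t_*=0$, $t_+=\eta$ and $t_-=2\eta$, and let $t_c$ run through $\eta^3,2\eta^3,\dots,(\ell-3)\eta^3$ for the other colours $c$. The following points, which we call *posts*, carry colours.

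| Post | Position | Colours |
|---|---|---|
| *label* $g_c$ of a colour $c$ | $g+(t_c,t_c^2)$ | $c$ |
| *tips* $v_j^+,v_j^-$ of a mobile node $j$ | $P_j+\eta^3(u_j\pm e)$ | $+$ and $-$, respectively |
| pinned node $i$ | its position $p_i$ | $i$ |
| two *guards* of a link with pivot $z$ | $z\pm\eta e$ | all but the two ends of the link |
| literal | as in Section 5.3 | the clauses that contain it |
| $o$ | as in Section 5.3 | all but the clauses and the switches |

Call $\{\neg w_j,Q_j^1\}$, $\{Q_j^0,w_j\}$ and $\{y_i,\neg y_i\}$ the *conflicting pairs*. The set $Z$ of *traps* consists of the blockers, the pivots, the midpoints of the conflicting pairs and, for every mobile node $j$, the point
$$\sigma_j=P_j-\eta u_j+\tfrac12\eta^2e.$$
Let $M$ be the number of posts plus one. By adding blockers outside $\Pi$ and off the lines through two marked points, we ensure that $|Z|>\ell M$.

Let $R_c$ be the set of posts that carry the colour $c$. For a mobile node $j$, let
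$$W_j=\{v_j^+,v_j^-\}\cup\{g_c:c\notin\{j,+,-\}\}.$$
The family $\mathcal F$ has the following members:

- $Z\cup R_c$, for every colour $c$ that is not a mobile node;
- $Z\cup R_j\cup\{v\}$, for every mobile node $j$ and every $v\in W_j$.

**Lemma 6.2.** *A convex set is good for $\mathcal F$ if and only if it contains a trap, contains posts of all colours, or includes some $W_j$.*

*Proof.* Each condition is sufficient, the last one because $W_j$ carries all colours except $j$. Conversely, if a good set contains no trap and no post of colour $j$, then $j$ is a mobile node and the set contains every $v\in W_j$. ∎

We will use three observations. Every post and every trap other than a blocker is within $O(\eta)$ of a marked point, which we also call its *home*.

**(O1)** Suppose that a set lies within $O(\eta)$ of $\Pi$, or of a segment between two marked points. Then it contains no blocker, and every post or trap in it has its home in $\Pi$, or on that segment, respectively.

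**(O2)** No label is in the convex hull of the other posts. Indeed, the tangent at $g_c$ to the parabola through the labels has slope $O(\eta)$, so by (M4) all other posts lie strictly above it.

**(O3)** The point $o$, the literals and all $Q_j^0$ and $Q_j^1$ are the vertices of a convex polygon $\Pi'$, because the slopes between consecutive points strictly increase from left to right. Every conflicting pair spans an edge of $\Pi'$. So its midpoint is in the convex hull of a set of vertices only if this set includes the pair.

We will also write points as $P_j+\alpha u_j+\beta e$, and call $(\alpha,\beta)$ their *$j$-coordinates*. The tips of $j$ are then $(\eta^3,\pm\eta^3)$, the trap $\sigma_j$ is $(-\eta,\eta^2/2)$, and the label $g_c$ is $(-1+O(t_c^2),\,t_c+O(t_c^2))$.

### 6.2. From a short family to a solution

*Proof of Proposition 6.1(1) and (2).* Let $\mathcal F'$ be equivalent to $\mathcal F$.

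*Step 1: identifying the members.* The convex hull $\Lambda$ of the labels is good. By (O1), (O2) and Lemma 6.2, the set $\Lambda\setminus\{g_c\}$ is convex and bad. So $\mathcal F'$ has a member $F_c$ with $F_c\cap\Lambda=\{g_c\}$. These members are distinct, which proves (1).

From now on, suppose that they are the only members, and that their coordinates are in $\mathbb K$.

*Step 2: every post $a\in R_c$ other than a tip belongs to $F_c$.* For labels, this is Step 1. Otherwise, let $T$ be the convex hull of $a$ and the labels other than $g_c$. This set is good, and $a$ is its unique highest point.

By (O1) and (M4), any post or trap in $T$ is a label or has the same home as $a$. The latter leaves only $a$ itself: if $a$ is a guard, then the pivot and the other guard are as high as $a$, and therefore outside $T$. Moreover, $g_c\notin T$ by (O2).

Hence $T\setminus\{a\}$ is convex and bad. The only member that it can miss is $F_c$. Since $F_c$ meets $T$, we find that $a\in F_c$.

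*Step 3: finding a placement.* For each mobile node $j$, the set $\operatorname{conv}W_j$ is good, so we can choose
$$p_j\in F_j\cap\operatorname{conv}W_j.$$
In $j$-coordinates, all points of $\operatorname{conv}W_j$ have $\alpha\le\eta^3$ and $\beta=O(\eta^3)$. In particular, $p_j\ne\sigma_j$.

Let $T$ be the convex hull of $p_j$ and the labels other than $g_j$. It meets every member of $\mathcal F'$, so it is good. By (O1) and (M4), the only posts and traps that it can contain are labels, the tips of $j$ and $\sigma_j$. It does not contain $g_j$, by (O2), so it lacks the colour $j$. Nor does it contain both tips, since only $p_j$ can have $\alpha=\eta^3$. Lemma 6.2 therefore gives $\sigma_j\in T$.

It follows that $p_j$ has $\alpha\ge-\eta$, and hence that $p_j=P_j+O(\eta)$. It also follows that the ray from $p_j$ through $\sigma_j$ meets $\Lambda$. The direction of this ray is thus within $O(\eta)$ of that of $g-P_j$.

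*Step 4: the placement satisfies every link.* Consider a link with ends $i,j$ and pivot $z$, and let $a$ be either of its guards. By Steps 2 and 3, the set $T=\operatorname{conv}\{a,p_i,p_j\}$ meets every member of $\mathcal F'$, so it is good.

By (O1) and (M2), the only posts that $T$ can contain are the guards of this link, the tips of its mobile ends and a pinned end. So $T$ includes no $W_k$, and it lacks the colour of a mobile end. It must therefore contain a trap, and the only candidates are $z$, $\sigma_i$ and $\sigma_j$.

Suppose that $j$ is mobile. Every direction from $p_j$ into $T$ is within $O(\eta)$ of the direction of the link, and $g$ is not on the line of the link. By Step 3, this excludes $\sigma_j$. The same argument applies to $i$. So $z\in T$, for both guards $a$.

Now assume that $z\notin[p_i,p_j]$. Then some affine function vanishes at $z$ and is positive at $p_i$ and $p_j$. Since $z$ is the midpoint of the guards, this function is non-negative at one of them, say $a$. Its only possible zero in $T$ is then $a\neq z$, a contradiction.

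By Lemmas 5.1 and 5.2, the placement yields a solution $\xi\in\mathbb K^n$ of $\mathcal E$. With $w=(\xi_1,\dots,\xi_b)$, the $j$-th switch is placed at $Q_j^{w_j}$.

*Step 5: this solution is accepted.* Assume that $\varphi(w,y)$ is true for some $y$. Let $T$ be the convex hull of $o$, the true literals and the points $Q_j^{w_j}$. By Steps 2 and 3, it meets every member of $\mathcal F'$, so it is good.

By (O1) and (M3), $T$ contains no label and no guard. So it includes no $W_k$ and lacks the colours of the switches. Its only possible traps are the midpoints of conflicting pairs and the points $\sigma_k$ with $k$ a switch. The former are excluded by (O3), since none of the conflicting pairs was chosen. Each of the latter lies strictly below the tangent at its switch, by (M4), whereas $\Pi'$ lies on or above this tangent. So $T$ is bad, a contradiction. ∎

### 6.3. From a solution to a short family

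*Proof of Proposition 6.1(3).* Let $\xi\in(\mathbb K\cap[-1,1])^n$ be accepted, and let $w=(\xi_1,\dots,\xi_b)$. Lemmas 5.1 and 5.2 give a placement $p_j=P_j+O(\eta^4)$, with coordinates in $\mathbb K$, that satisfies all links. For every mobile node $j$,
$$p_j\in\operatorname{conv}\{g_*,v_j^+,v_j^-\}\quad\text{and}\quad\sigma_j\in\operatorname{conv}\{g_*,g_+,p_j\}\cap\operatorname{conv}\{g_*,g_-,p_j\}.\tag{2}$$
The first claim is immediate in $j$-coordinates. For the second, the line $\alpha=-\eta$ meets the segments from $p_j$ to $g_*$, $g_+$ and $g_-$ at $\beta=O(\eta^4)$, $\beta=\eta^2+O(\eta^3)$ and $\beta=2\eta^2+O(\eta^3)$, respectively.

Let $F_j=Z\cup R_j\cup\{p_j\}$ for the mobile nodes $j$, and $F_c=Z\cup R_c$ for the other colours $c$. By Lemma 6.2 and the first part of (2), every set that is good for $\mathcal F$ meets all these $\ell$ sets.

Conversely, let $S$ be obtained by picking one point from each $F_c$. We need to show that $\operatorname{conv}S$ is good for $\mathcal F$. We may assume that $S$ contains no trap, and that the set $J$ of colours carried by no post in $S$ is non-empty. Every $j\in J$ is then a mobile node with $p_j\in S$.

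If the homes of three points of $S$ form a non-degenerate triangle with a vertex outside $\Pi$, then $\operatorname{conv}S$ contains the blocker of that triangle, and we are done. We use this in the first two of the following three cases.

*Case 1: $S$ contains a guard.* Let its link have ends $i,j$ and pivot $z$. Then $J\subseteq\{i,j\}$, say with $j\in J$. If $p_i\in S$, then $\operatorname{conv}S$ contains the trap $z$.

Otherwise, $S$ contains a post of colour $i$ that is $g_i$, $o$ or a guard of another link. In the last event, that link has $j$ as an end, because $j\in J$. By (M4), the choice of $o$ and (M1), respectively, the home of this post is not on the line through $z$ and $P_j$. Since $z\notin\Pi$, we obtain a blocker.

*Case 2: $S$ contains a label but no guard.* If $S$ has two points with distinct homes other than $g$, then (M4) gives a blocker. Otherwise, $J=\{j\}$ and $S$ consists of $p_j$, labels and tips of $j$. It then contains $g_c$ for all $c\notin\{j,+,-\}$. If it contains both tips, it includes $W_j$. If not, it contains $g_+$ or $g_-$, and $\sigma_j\in\operatorname{conv}S$ by (2).

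*Case 3: $S$ contains no label and no guard.* Then all switches belong to $J$, so $S$ contains every $Q_j^{w_j}$. It also contains a literal of every clause of $\varphi$. If $S$ included no conflicting pair, these literals would agree with each other and with $w$, and $\varphi(w,\cdot)$ would be satisfiable. So $S$ includes a conflicting pair, whose midpoint is a trap. ∎

### 6.4. Back to generators

*Proof of Theorem 3.2.* Let the positive integer $B$ bound the absolute values of the real roots of $f$. Apply Proposition 6.1 with $b=1$, the equations $\xi_1^2=\xi_1$ and $f(B\xi_2)=0$, and $\varphi=y_1\wedge\neg y_1$. All real solutions are accepted and lie in $[-1,1]^2$, and there is at least one.

Let $\mathcal H=\iota(\mathcal F)$. By Lemma 4.1 and Proposition 6.1, its simplest generators have exactly $\ell$ option sets, and there is one over $\mathbb K$ if and only if there is a solution over $\mathbb K$. ∎

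*Proof of Theorem 3.3.* Membership is proved in Appendix A. For hardness, consider a language as in (1) and an input $u$; we may assume that $w$ has at least one bit. The Cook–Levin theorem gives a formula $\varphi$ such that $(u,w)\in\mathcal L_2$ if and only if $\varphi(w,\cdot)$ is unsatisfiable.

The reduction for $\mathcal L_1$ maps $(u,w)$ to a quadratic system. After padding, only its coefficients depend on $w$, and their bits are computed from $w$ by a Boolean circuit that we can construct in polynomial time. Write the gates as quadratic equations and add $w_j^2=w_j$. This gives a cubic system that is solvable for precisely those $w$ with $(u,w)\in\mathcal L_1$.

We use the standard bound that a solvable cubic system with integer coefficients has a solution whose entries are at most $2^{2^m}$ in absolute value, with $m$ polynomial in the bit size of the system [13, 14]. Take $m$ large enough for every substitution of $w$. Add unknowns with $2\delta_0=1$ and $\delta_{i+1}=\delta_i^2$, so that $\delta_m=2^{-2^m}$. Replace every original unknown $\xi$ other than the $w_j$ by $\xi/\delta_m$, and clear denominators.

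The resulting system $\mathcal E$ is solvable for the same $w$, and for each of them it has a solution with all entries in $[-1,1]$. By Lemma 4.1 and Proposition 6.1, $u\in\mathcal L$ if and only if $\iota(\mathcal F)$ is equivalent to a generator with at most $\ell$ option sets. ∎

*Proof of Proposition 3.4.* Every trap forms a good singleton, so every member of a family equivalent to $\mathcal F$ includes $Z$. The $\ell$ members constructed in Section 6.3 have at most $|Z|+M$ points each. Since $|Z|>\ell M\geq3$,
$$\ell(|Z|+M)<(\ell+1)|Z|\qquad\text{and}\qquad(|Z|+M)^\ell<3|Z|^\ell\le|Z|^{\ell+1}.$$
Use the relevant left-hand side as the bound on the size. The generator from Section 6.3 respects this bound, and the trace of any equivalent generator that respects it has exactly $\ell$ members. Both claims now follow from Proposition 6.1(2), with the same instances as above. ∎

## 7. Fewer than four states

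Section 4 needs a fourth state to keep the positive options away from the plane. With three states, a different translation connects our problem to the following result of Abrahamsen [8]: *deciding whether a simple polygon with rational vertices is a union of $k$ convex polygons is $\exists\mathbb R$-complete, and there are such polygons for which every optimal cover needs irrational corners.*

**Theorem 7.1.** *For $d=3$, the problem in Theorem 3.3 is $\exists\mathbb R$-hard, and some consistent rational generator has no rational simplest generator.*

*Proof.* Let $\Delta$ be the open triangle of strictly positive probability mass functions. For a finite option set $G$, let
$$U_G=\{p\in\Delta:p\cdot h>0\text{ for all }h\in G\}.$$
By linear programming duality, $G$ is consistent if and only if $U_G\ne\emptyset$. In that case, $h\in\mathcal N(G)$ if and only if $U_G\subseteq U_{\{h\}}$.

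Place the given polygon $P$ inside $\Delta$ and triangulate the remainder. The open triangles have the form $U_{G_1},\dots,U_{G_r}$. Their complement $Y$ in $\Delta$ consists of $P$ and the edges between adjacent triangles, which we call *seams*.

Consider a cover of $Y$ by finitely many non-empty convex subsets $C$. For each $C$ and $i$, separation gives an option $h_{C,i}$ such that $U_{\{h_{C,i}\}}$ includes $U_{G_i}$ and misses $C$. The sets $\{h_{C,1},\dots,h_{C,r}\}$ form a generator with which every $\mathcal N(G_i)$ is compatible. For any consistent selection $G$ from it, $U_G$ is convex and misses $Y$. So $U_G$ lies in a single $U_{G_i}$, and $G_i\subseteq\mathcal N(G)$.

The compatible sets are therefore precisely the coherent sets that include some $G_i$, whichever cover we started from. Let $\mathcal H$ be a rational generator obtained in this way from the seams and a triangulation of $P$.

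Conversely, let $\mathcal H'$ be equivalent to $\mathcal H$. For $H\in\mathcal H'$, let
$$C_H=\{p\in\Delta:p\cdot h\le0\text{ for all }h\in H\}.$$
This convex set lies in $Y$, because $H$ meets every $\mathcal N(G_i)$. The sets $C_H$ also cover $Y$: for $p\in Y$, the coherent set $\{h:p\cdot h>0\}$ includes no $G_i$, so it misses some $H$. Hence the size of a simplest generator is the least number of convex subsets that cover $Y$.

Let $\kappa$ be the number of maximal segments in $Y$ that include a seam. Near an inner point of a seam, $Y$ coincides with that seam. So a convex subset through this point lies in the corresponding maximal segment, and every cover has at least $\kappa$ pieces of area zero. The closures of its pieces of positive area have union $P$. Conversely, any convex cover of $P$ and these $\kappa$ segments cover $Y$.

A simplest generator thus has $\kappa$ more members than an optimal cover of $P$, and a rational one yields an optimal cover with rational corners. Since $\mathcal H$ and $\kappa$ are computable in polynomial time, both claims follow from [8]. ∎

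Three is the least number of states for which irrational payoffs can be necessary.

**Proposition 7.2.** *For $d\le2$, every consistent generator $\mathcal H$ has a simplest generator that uses only options of $\mathcal H$.*

*Proof.* For $d=1$ there is only one coherent set, and the empty generator will do. For $d=2$, take any simplest generator. It contains no positive option, since a set with such an option could be dropped. Delete the options that lie in no $\mathcal N(G)$ with $G$ a consistent selection from $\mathcal H$.

Up to scaling and exchanging the states, a remaining option is $h=(r,-1)$ with $r>0$. For a consistent $G$, we have $h\in\mathcal N(G)$ if and only if $G$ contains a positive multiple of some $(r',-1)$ with $0<r'\le r$. Replace $h$ by an option $h'$ of $\mathcal H$ of this form with the largest $r'$.

Then $h'$ lies in the same sets $\mathcal N(G)$ as $h$, so no compatible set is lost. Since $h\in\mathcal N(\{h'\})$, none is gained. ∎

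## 8. Conclusion and future work

The question of Decadt, Erreygers and De Bock has different answers for their two kinds of generators. Their simplifications give a disjunctive generator with as few members as possible. For conjunctive generators, rational methods cannot always achieve this once there are three states. From four states onwards, radicals do not suffice either, and exact minimisation is $\exists\mathbb R^{\mathrm{NP}}$-complete.

For three states, we have only placed the problem between $\exists\mathbb R$ and $\exists\mathbb R^{\mathrm{NP}}$. We also do not know what happens when the option sets have bounded size. Finally, our examples show that the best rational generator can be longer than a simplest one, but not by how much. A bound on this ratio would tell us how well methods based on linear programming could approximate the optimum.

## Appendix A. The upper bound

We prove that the problem in Theorem 3.3 belongs to $\exists\mathbb R^{\mathrm{NP}}$ for every fixed $d$. Let $\mathcal H$ be the given generator and $k$ the given bound. We may assume that $k<|\mathcal H|$. By Carathéodory's theorem,
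$$h\in\mathcal N(G)\iff h\in\mathcal N(S)\text{ for some }S\subseteq G\text{ with }|S|\le d+1.\tag{3}$$

First, we bound the size of the option sets. Let the *type* of an option $h$ be the collection of sets $S$ of at most $d+1$ options of $\mathcal H$ for which $h\in\mathcal N(S)$. Each $\mathcal N(S)$ is a polyhedral cone with boundedly many facets, possibly without its origin. Polynomially many hyperplanes cut $\mathbb R^d$ into polynomially many faces, so there are polynomially many types.

Suppose that $\mathcal H'$ is equivalent to $\mathcal H$, and keep only one option of each type in each of its members. This creates no new compatible sets. By (3), it loses none either, since every member still meets $\mathcal N(G)$ for each consistent selection $G$ from $\mathcal H$. So we need only consider generators $\mathcal H'$ with polynomially many options.

Now let the string $w$ in (1) specify the sizes of the at most $k$ members of $\mathcal H'$, together with a table. The table states whether $h\in\mathcal N(S)$, for every set $S$ of at most $d+1$ options of the two generators and every $h$ that is $0$ or such an option.

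Each entry is a first-order condition on boundedly many real numbers. By quantifier elimination, it is equivalent to a quantifier-free formula of bounded size. The existence of real options that realise the table is therefore an $\exists\mathbb R$ condition.

Finally, two generators are inequivalent if and only if one of them has a selection $G$ such that $0\notin\mathcal N(G)$ and $\mathcal N(G)$ misses a member of the other. By (3), this can be checked for a given $G$ in polynomial time, from the table alone. Equivalence is therefore a coNP condition on $w$, as (1) requires. ∎
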